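# Tight Worst-Case Query Bounds for Inferring Adoption and Probabilistic Thresholds in Networked Social Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adiga et al. showed that one batch of $O(\Delta(\log\Delta)^{2.5})$ queries identifies the symmetric local functions of a synchronous dynamical system of maximum degree $\Delta$. We determine how far such a bound can be lowered when a node treats its own state separately from those of its neighbors, as it does when adoption is irreversible. The worst-case number of batch queries is then $\Theta(\Delta\log\Delta)$. The lower bound holds already for adoption thresholds, on cliques and on almost all regular graphs. The upper bound holds on every graph, for all functions of a node's own state and its number of active neighbors. We also prove that the repetition factor in the algorithm of Adiga et al. for probabilistic thresholds has optimal order in the worst case, for firing probabilities up to $1/2$.

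## 1 Introduction

### 1.1 Motivation

Experiments on a networked social system are costly, so one wants to learn the behavior of all its members from few of them. Adiga et al. [1, 2, 3] model the system as a synchronous dynamical system (SyDS) on a known graph. An experiment is a **query**: it gives each node a state, 0 or 1, and returns the states one step later. If the maximum degree is $\Delta$, then $O(\Delta(\log\Delta)^{2.5})$ queries identify all threshold or symmetric local functions [2]. That paper asks for better bounds, for other classes of functions, and for methods that do not observe every node.

The rule that motivates [2] concerns a change from 0 to 1: a person adopts a behavior once enough neighbors have done so [9]. The formal model of [2] adds a node's own state to those of its neighbors and lets the node return to 0. A node therefore reveals information in either state. When adoption is irreversible, as in the progressive models of [13], only nodes in state 0 reveal anything. Neighbors then compete, since a node cannot be observed and exert influence in the same query.

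We find the cost of this competition. In graph terms, we determine the worst-case order of the number of induced subgraphs needed for every vertex to attain every possible degree.

### 1.2 Summary of Contributions

Throughout, the graph has $n$ nodes and maximum degree $\Delta\ge2$.

1. Inferring adoption thresholds on a $\Delta$-regular graph with least eigenvalue $-\lambda$ requires at least $\Delta\ln(\Delta/\lambda)$ batch queries. A clique requires $\Delta\ln\Delta+O(\Delta)$. For fixed $\Delta\ge3$, almost all $\Delta$-regular graphs require at least $\frac12\Delta\ln(\Delta/4)$ (Section 3).

2. On every graph, $O(\Delta\log\Delta)$ batch queries identify all local functions that depend only on a node's own state and its number of neighbors in state 1. The queries can be found in expected polynomial time (Section 4). Thus the exponent 2.5 of [2] drops to 1 for a larger class of functions, and for that class it can drop no further. Independent sampling of queries from one distribution cannot attain this bound.

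3. For probabilistic functions, let all firing probabilities be at least $p$, where $p\le1/2$. Let the error probability be $\delta\le1/4$, and let $n$ be sufficiently large and divisible by $\Delta+1$. Section 5 proves the following worst-case bounds.

| Task | Mode | Queries |
|---|---|---|
| Thresholds in the model of [2] | batch or adaptive | $\Theta(\Delta\ln(n/\delta)/p)$ |
| The same, with the probabilities of nodes that can fire estimated within $1\pm\epsilon$, $\epsilon<1/3$ | batch or adaptive | $\Theta((\Delta+\epsilon^{-2})\ln(n/\delta)/p)$ |
| Adoption thresholds | batch | $\Theta(\Delta\ln\Delta\,\ln(n/\delta)/p)$ |

In the first and third rows, the leading constant tends to 1 as $\Delta\to\infty$ and $p\to0$.

The lower bound in Item 1 does not apply to the symmetric functions of [2]. We do not claim that $O(\Delta\log\Delta)$ is optimal for them.

### 1.3 Related Work

Active queries for SyDSs were introduced in [1], which gives batch bounds of $\Delta^2+1$ and $O(\Delta^{1.5}\log n)$ for symmetric functions. The bound $O(\Delta(\log\Delta)^{2.5})$ and an algorithm for probabilistic thresholds appear in [2], with no lower bound for the latter problem. A journal treatment of symmetric and threshold functions is [3]. Separate thresholds for adopting and abandoning a behavior were studied in [14]. We know of no earlier tight bound on simultaneous batch inference for that model or for irreversible adoption.

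Recent work [19] bounds the budget for recovering thresholds in stochastic cascades, where interventions are allocated among target nodes. Conflicts between the exposures that different nodes need also give lower bounds for causal estimation in networks [12]. Logarithmic repetition costs are familiar from noisy computation [7].

Our deterministic lower bound combines the argument behind Hoffman's ratio bound [10] with weights like those in the Caro–Wei inequality (see [4]). Our upper bound uses Lovász's recoloring argument [15] and the classical criterion for subset sums to fill an interval [6].

## 2 Preliminaries

### 2.1 Synchronous Dynamical Systems

A SyDS consists of an undirected graph $G(V,E)$ and a Boolean local function at each node. A configuration is a vector $q\in\{0,1\}^V$. Its successor is obtained by evaluating all local functions at once.

We write $N(v)$ for the set of neighbors of $v$, and $d_v=|N(v)|$. Let $c(v,q)$ be the number of neighbors of $v$ in state 1. The **score** of $v$ is $q(v)+c(v,q)$. For $Z\subseteq V$, let $d_Z(v)=|N(v)\cap Z|$.

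### 2.2 Local Interaction Functions

**(a) Symmetric and Threshold Functions.** A symmetric function depends only on the score. A threshold function outputs 1 iff the score is at least $t_v$, where $0\le t_v\le d_v+2$.

**(b) Adoption Functions.** The output is 1 iff $q(v)=1$ or $c(v,q)\ge t_v$, where $0\le t_v\le d_v+1$.

**(c) Neighbor-Symmetric Functions.** The output is any function of the pair $(q(v),c(v,q))$. This class contains (a), (b) and the two-threshold functions of [14].

**(d) Probabilistic Functions.** A probabilistic threshold function outputs 1 with probability $p_v$ if the score is at least $t_v$, and outputs 0 otherwise. Under a probabilistic adoption function, a node in state 1 stays there. A node in state 0 moves to 1 with probability $p_v$ if $c(v,q)\ge t_v$, and otherwise stays at 0. These choices are independent across nodes and queries. We call $p_v$ the **firing probability**.

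### 2.3 Query Model

A query is a configuration, and the response is its successor. In the **batch** mode, all queries are fixed before any response is seen. In the **adaptive** mode, they may depend on earlier responses.

A query **tests** the pair $(v,j)$ if $v$ and exactly $j$ of its neighbors are in state 0. We identify a query with its set $Z$ of nodes in state 0, so it tests the pairs $(v,d_Z(v))$ for $v\in Z$. A query set is **adoption-complete** if it tests every pair $(v,j)$ with $0\le j\le d_v$. Let $a(G)$ be the minimum size of such a set.

**Lemma 2.1.** *A batch identifies all adoption functions iff it is adoption-complete. Identifying neighbor-symmetric functions without error requires at least $a(G)$ queries in either mode, and $2a(G)$ batch queries suffice.*

*Proof.* The adoption thresholds $d_v-j$ and $d_v-j+1$ give different responses exactly on the queries that test $(v,j)$. The same holds for two neighbor-symmetric functions that differ only at $(0,d_v-j)$, and every neighbor-symmetric function has such a partner. This proves both necessity claims.

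Conversely, an adoption-complete set reveals every function value with $q(v)=0$. The complements of its queries reveal every value with $q(v)=1$. □

## 3 Lower Bounds for Adoption Functions

A query can test many pairs with large $j$, but few pairs with small $j$. The next lemma shows that all values of $j$ draw on one common budget.

**Lemma 3.1.** *Let $G$ be $\Delta$-regular, with all adjacency eigenvalues at least $-\lambda$, where $\lambda>0$. For every $Z\subseteq V$,*
$$\sum_{v\in Z}\frac1{d_Z(v)+\lambda}\le\frac n{\Delta+\lambda}.$$

*Proof.* Let $A$ be the adjacency matrix. Put $x_v=1/(d_Z(v)+\lambda)$ for $v\in Z$ and $x_v=0$ otherwise, and let $\sigma=\sum_v x_v$.

The matrix $A+\lambda I$ is positive semidefinite, and the all-ones vector is an eigenvector with eigenvalue $\Delta+\lambda$. Hence
$$x^{T}(A+\lambda I)x\ge(\Delta+\lambda)\sigma^2/n.$$
Applying $2x_ux_v\le x_u^2+x_v^2$ to each edge inside $Z$ gives
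$$x^{T}(A+\lambda I)x\le\sum_{v\in Z}(d_Z(v)+\lambda)x_v^2=\sigma.$$
The two inequalities imply $\sigma\le n/(\Delta+\lambda)$. □

**Theorem 3.2.** *Under the hypotheses of Lemma 3.1,*
$$a(G)\ \ge\ L(\Delta,\lambda):=(\Delta+\lambda)\sum_{j=0}^{\Delta}\frac1{j+\lambda}\ \ge\ \Delta\ln\frac\Delta\lambda .$$

*Proof.* Give the pair $(v,j)$ weight $1/(j+\lambda)$. The total weight is $n\sum_j 1/(j+\lambda)$, and one query tests weight at most $n/(\Delta+\lambda)$. The last inequality follows by comparing the sum with an integral. □

**Corollary 3.3.**

*(a) $a(K_{\Delta+1})=\sum_{i=1}^{\Delta+1}\lceil(\Delta+1)/i\rceil=\Delta\ln\Delta+O(\Delta)$.*

*(b) For fixed $\Delta\ge3$, a uniformly random $\Delta$-regular graph satisfies $a(G)\ge\frac12\Delta\ln(\Delta/4)$ with probability tending to 1 as $n\to\infty$. For infinitely many $\Delta$, so do some $\Delta$-regular graphs of arbitrarily large girth.*

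*Proof.* (a) In a clique, $Z$ tests $(v,i-1)$ iff $v\in Z$ and $|Z|=i$. So a query set is adoption-complete iff, for each $i$, its sets of size $i$ cover $V$.

(b) We may take $\lambda=2\sqrt\Delta$ in Theorem 3.2. For random regular graphs this follows from Friedman's theorem [8]. For large girth, use the non-bipartite Ramanujan graphs of [16], whose eigenvalues are at least $-2\sqrt{\Delta-1}$. □

For example, a clique on 100 nodes needs 573 batch queries for adoption functions, against 101 for symmetric functions.

The logarithm comes from small $j$, that is, from adoption thresholds close to the degree. In the two-threshold model, exchanging the states 0 and 1 shows that small abandonment thresholds have the same effect.

## 4 Query Sets of Optimal Order for All Graphs

### 4.1 Independent Sampling Is Not Enough

The cost of collecting the last untested pairs adds a second logarithm to any independent sampling scheme.

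**Proposition 4.1.** *Draw $M\le\frac1{10}k\ln^2k$ queries for the clique $K_k$ independently from any one distribution. The probability that they are adoption-complete tends to 0 as $k\to\infty$.*

*Proof.* For each $i$, choose a pair $(v,i-1)$ that is least likely to be tested by one query, and let $\pi_i$ be this probability. Then $k\pi_i\le i\Pr(|Z|=i)$, so $\sum_i\pi_i/i\le1/k$.

It follows that the indices with $\pi_i>4/(k\ln k)$ satisfy $\sum 1/i\le\frac14\ln k$. On the other hand, $\sum_{\sqrt k\le i\le k}1/i\ge\frac12\ln k-1$. So for large $k$, at least $\sqrt k$ indices have $\pi_i\le4/(k\ln k)$.

Each of their pairs stays untested with probability at least $k^{-0.4-o(1)}$. No query tests two of these pairs, so these events have nonpositive covariances. The number of these pairs left untested thus has mean at least $k^{0.1-o(1)}$ and variance at most its mean. Chebyshev's inequality finishes the proof. □

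We avoid this loss in two steps. First, we correlate the queries so that a node obtains a whole interval of values at once with constant probability. Second, we let each node take part in just one group of queries that works for it.

### 4.2 Two Lemmas

A family $\mathcal F$ **sweeps** a set $S$ if $|F\cap S|$ takes all the values $0,1,\dots,|S|$ as $F$ ranges over $\mathcal F$.

**Lemma 4.2.** *There is an absolute constant $C$ with the following property. For every finite set $U$ and integer $m\ge1$, there is a random indexed family $\mathcal F$ of at most $Cm$ subsets of $U$ such that:*

*(i) the elements of $U$ choose independently which members to join, by a rule depending only on $m$;*

*(ii) each fixed $S\subseteq U$ with $|S|\le m$ is swept with probability at least $1/2$.*

*Proof.* Let $b=2^{21}$. For $h\ge3$, we define a family $\mathcal F_h$.

Each element passes through stages $i=h,h-1,\dots,4$; there are no stages if $h=3$. At stage $i$, it continues with probability $\frac12+2^{-i/3}$. Otherwise it stops and joins a block $B_i$. An element that passes all stages receives a uniform label from $\{1,\dots,b\}$. The members of $\mathcal F_h$ are the sets
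$$\bigcup_{i\in X}B_i\ \cup\ \{u: u\text{ has a label at most }r\},\qquad X\subseteq\{4,\dots,h\},\quad 0\le r\le b.$$

Let $\mathcal F$ be the union of the families $\mathcal F_h$ for $3\le h\le\max(3,\lfloor\log_2m\rfloor)$. It has $(b+1)\sum_h2^{h-3}\le(b+1)m$ members, and (i) holds.

For (ii), take $h=3$ if $|S|<16$ and $h=\lfloor\log_2|S|\rfloor$ otherwise. Let $s_i$ be the number of elements of $S$ that enter stage $i$, and let $s_3$ be the number that receive labels. Thus $s_h=|S|<2^{h+1}$.

Call stage $i$ *good* if $s_{i-1}\ge s_i/2$. If all earlier stages are good, then $s_i\ge2^i$. By Theorem A.1(a), stage $i$ then fails with conditional probability at most $\exp(-2^{1+i/3})\le e^{-i-1}$. Hence some stage fails with probability at most $\sum_{i\ge4}e^{-i-1}<1/4$.

An element receives a label with probability
$$\pi=2^{3-h}\prod_{i=4}^h\bigl(1+2^{1-i/3}\bigr)\le2^{3-h}e^4,$$
because $\sum_{i\ge4}2^{1-i/3}<4$. So $|S|\pi<16e^4<2^{10}$. The probability that two elements of $S$ receive the same label is therefore at most $(|S|\pi)^2/(2b)<1/4$.

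With probability at least $1/2$, then, all stages are good and the labels in $S$ are distinct. In that case, the sets with $X=\emptyset$ give every intersection size from 0 to $s_3$. Suppose that the sets with $X\subseteq\{4,\dots,i-1\}$ give every size from 0 to $s_{i-1}$. Since $|B_i\cap S|=s_i-s_{i-1}\le s_{i-1}$, allowing $B_i$ as well gives every size from 0 to $s_i$. By induction, $S$ is swept. □

The next lemma is the list form of an argument of Lovász [15].

**Lemma 4.3.** *Suppose that each node of a graph $H$ has a list of at least $k$ colors. In polynomial time, one can color the nodes from their lists so that each node $v$ shares its color with at most $\deg_H(v)/k$ neighbors.*

*Proof.* Start from any coloring from the lists. If $v$ violates the condition, give it a color from its list that at most $\deg_H(v)/k$ of its neighbors use. Each such step lowers the number of monochromatic edges. □

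### 4.3 The Construction

**Theorem 4.4.** *Every graph of maximum degree $\Delta\ge2$ satisfies $a(G)=O(\Delta\log\Delta)$. An adoption-complete set of this size can be constructed in expected polynomial time.*

*Proof.* By Lemma 4.3 with two colors, split $V$ into $V_1$ and $V_2$ so that each node has at most half of its neighbors in its own part. We construct queries that test all pairs $(v,j)$ with $v\in V_1$. The part $V_2$ is treated in the same way.

For $v\in V_1$, put $y_v=d_{V_1}(v)$ and $z_v=d_{V_2}(v)$. Then $y_v\le z_v$ and $y_v\le\Delta/2$. Carry out Steps 1–3 for each $k\in\{2,4,\dots,2^{\lfloor\log_2\Delta\rfloor}\}$.

**Step 1: Trials.** A *trial* puts each node of $V_2$ into a set $U$ independently with probability $2/k$. It then draws a family $\mathcal F$ on $U$ from Lemma 4.2, with $m=\lceil8\Delta/k\rceil$. The trial is *useful* for $v\in V_1$ if $d_F(v)$ takes every value from 0 to $\lfloor2z_v/k\rfloor$ as $F$ ranges over $\mathcal F$.

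The variable $d_U(v)$ is binomial with mean $2z_v/k\le m/4$. It is at least $\lfloor2z_v/k\rfloor$ with probability at least $1/2$, by Theorem A.1(c). It exceeds $m$ with probability at most $1/4$, by Markov's inequality. Applying Lemma 4.2 to $S=N(v)\cap U$ shows that the trial is useful for $v$ with probability at least $1/8$.

**Step 2: Many useful trials for every node.** Run
$$T_k=16k+\lceil64(1+2\ln\Delta)\rceil$$
independent trials. Let $\mathcal E_v$ be the event that fewer than $k$ of them are useful for $v$. The expected number of useful trials is at least $T_k/8\ge2k$. By Theorem A.1(b),
$$\Pr(\mathcal E_v)\le e^{-T_k/64}\le\frac1{e\Delta^2}.$$

The event $\mathcal E_v$ depends only on the choices of the nodes in $N(v)\cap V_2$. It therefore shares variables with at most $\Delta(\Delta-1)\le\Delta^2-1$ other such events. By Theorem A.2, we can find in expected polynomial time an outcome in which no $\mathcal E_v$ occurs. Fix this outcome.

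**Step 3: Assigning nodes to trials.** Regard the trials as colors, and let the list of $v$ consist of the trials useful for it. Apply Lemma 4.3 to $G[V_1]$.

For each trial, let $\mathcal F$ be its family and let $W\subseteq V_1$ be the set of nodes assigned to it. Submit the queries
$$Z=W\cup F,\qquad F\in\mathcal F.$$
If $v\in W$, then $d_Z(v)=d_W(v)+d_F(v)$ and $d_W(v)\le\lfloor y_v/k\rfloor$. The trial is useful for $v$, and $z_v\ge y_v$. Hence these queries test $(v,j)$ whenever
$$\lfloor y_v/k\rfloor\le j\le\lfloor2y_v/k\rfloor.\tag{1}$$

**Completeness.** The intervals (1) for consecutive values of $k$ share an endpoint. For $k=2$, the interval ends at $y_v$. The largest $k$ exceeds $\Delta/2\ge y_v$, so its interval starts at 0. Thus every $j\le y_v$ is tested.

To handle larger $j$, also submit $Z=V_1\cup F$ for every member $F$ of every trial with $k=2$. One of these trials is useful for $v$, so its queries test every $j$ from $y_v$ to $y_v+z_v=d_v$.

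**Size.** The trials for a given $k$ contribute
$$O(T_k\cdot\Delta/k)=O\bigl(\Delta+(\Delta\log\Delta)/k\bigr)$$
queries. Summing over the powers of two up to $\Delta$ gives $O(\Delta\log\Delta)$. □

The constant in Theorem 4.4 is large, and we have not tried to reduce it. Together with Lemma 2.1 and Corollary 3.3, the theorem gives our main result.

**Corollary 4.5.** *Over graphs of maximum degree $\Delta$, the worst-case number of queries for inference without error is $\Theta(\Delta\log\Delta)$ for adoption functions in the batch mode, and for neighbor-symmetric functions in either mode.*

An adoption-complete set together with the all-ones query gives every node every score. Theorem 4.4 therefore also constructs complete query sets in the sense of [2], within the size bound whose constructive version was left open there.

## 5 Results for the Probabilistic Models

In this section, an algorithm may be randomized. It makes at most $M$ queries, and on every admissible system it must be correct for all nodes simultaneously with probability at least $1-\delta$. We assume $\delta\le1/4$.

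**Theorem 5.1.** *Suppose that all firing probabilities are at least $p$. On every graph, one batch of the following size infers all thresholds:*

*(a) $\lceil(\Delta+2)\ln(n/\delta)/p\rceil$ for probabilistic threshold functions;*

*(b) $O(\Delta\ln\Delta\,\ln(n/\delta)/p)$ for probabilistic adoption functions, where the constant tends to 1 as $\Delta\to\infty$.*

*Proof.* For each query independently, draw $\rho\in[0,1]$ and put each node in state 0 independently with probability $\rho$. We use the identity
$$\int_0^1\binom dj\rho^j(1-\rho)^{d-j}\,d\rho=\frac1{d+1}.$$

(a) Draw $\rho$ uniformly, so that the score of $v$ is uniform on $\{0,\dots,d_v+1\}$. Report the least score at which $v$ responded with 1, or $d_v+2$ if there is none.

This is always correct when $t_v=d_v+2$. Otherwise, it is correct once $v$ responds with 1 at score $t_v$, which happens in each query with probability at least $p/(\Delta+2)$. The total error probability is at most $n\exp(-Mp/(\Delta+2))\le\delta$.

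(b) Let $\rho_0=1/((\Delta+1)\ln(\Delta+1))$, and draw $\rho$ with density $1/(\rho\ln(1/\rho_0))$ on $[\rho_0,1]$. A query tests $(v,j)$ with probability
$$\frac1{\ln(1/\rho_0)}\int_{\rho_0}^1\binom{d_v}j\rho^j(1-\rho)^{d_v-j}\,d\rho\ \ge\ \beta:=\frac{1/(\Delta+1)-\rho_0}{\ln(1/\rho_0)}.$$
Here $\beta>0$, and $1/\beta=(1+o(1))\Delta\ln\Delta$. Report the least value of $c(v,q)$ at which $v$ moved from 0 to 1, or $d_v+1$ if there is none. As in (a), $\lceil\ln(n/\delta)/(\beta p)\rceil$ queries suffice. □

We now prove matching lower bounds. For $0<p<1$, put $\kappa=\ln\frac1{1-p}$. Then $\kappa\le2p$ for $p\le1/2$, and $\kappa/p\to1$ as $p\to0$.

**Theorem 5.2.** *Suppose that all firing probabilities are known to equal $p$.*

*(a) Let $G$ be a disjoint union of copies of $K_{\Delta+1}$. For every $\eta\in(0,1/4]$, every adaptive algorithm for probabilistic threshold functions has*
$$M\ge\frac{(1-2\eta)(\Delta+1)}{\kappa}\,\ln\frac{\eta n}{6\delta}.$$

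*(b) Let $G$ be as in Lemma 3.1. Every batch algorithm for probabilistic adoption functions has*
$$M\ge\frac{L(\Delta,\lambda)}{\kappa}\,\ln\frac n{3\delta}.$$

*Proof.* In both parts we choose the thresholds at random. By averaging, we may fix the algorithm's own random choices and keep its average error at most $\delta$.

(a) Number the nodes of each clique $1,\dots,\Delta+1$. Independently, make node $i$ *low*, with threshold $i$, with probability $\eta$. Otherwise make it *high*, with threshold $i+1$.

A query *probes* node $i$ if exactly $i$ nodes of its clique are in state 1. When a node is not probed, its response has the same distribution for both types. When it is probed, it responds with 0 if high, and with 1 with probability $p$ if low. Let $r_v$ be the number of probes of $v$. Each query probes at most one node per clique, so $\sum_vr_v\le Mn/(\Delta+1)$.

Condition on all queries and responses. Their likelihood is a product over nodes, so the types remain independent. Let $S$ be the set of nodes that responded with 0 to all of their probes. A node $v\in S$ is low with conditional probability
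$$\frac{\eta e^{-\kappa r_v}}{\eta e^{-\kappa r_v}+1-\eta}\in\bigl[\eta e^{-\kappa r_v},\ \tfrac12\bigr].$$
Hence any output is correct with conditional probability at most $\exp\bigl(-\eta\sum_{v\in S}e^{-\kappa r_v}\bigr)$.

The set $S$ contains every high node. By Markov's inequality, $|S|\ge(1-2\eta)n$ with probability at least $1/2$. In that case, convexity gives
$$\eta\sum_{v\in S}e^{-\kappa r_v}\ \ge\ y:=\frac{\eta n}2\exp\Bigl(-\frac{\kappa M}{(1-2\eta)(\Delta+1)}\Bigr).$$
Thus $\delta\ge\frac12(1-e^{-y})$, so $y\le\ln\frac1{1-2\delta}\le3\delta$. Rearranging proves (a).

(b) Write $L=L(\Delta,\lambda)$. Independently for each node, draw $j_v\in\{0,\dots,\Delta\}$ with
$$\Pr(j_v=j)=\frac{\Delta+\lambda}{L\,(j+\lambda)}.$$
Let $t_v$ be $\Delta-j_v$ or $\Delta-j_v+1$ with equal probability. Let $r_v$ be the number of queries that test $(v,j_v)$. The batch is fixed, so Lemma 3.1 gives $\sum_v\mathbb E[r_v]\le Mn/L$.

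After the batch is submitted, reveal every $j_v$; this can only help the algorithm. The two candidate thresholds differ only on the $r_v$ tests. The larger one always gives 0 on these tests, and the smaller one gives 0 on all of them with probability $e^{-\kappa r_v}$. So the best guess for $t_v$ errs with probability $\frac12\mathbb E[e^{-\kappa r_v}]$.

The thresholds and data of different nodes are independent. By convexity,
$$1-\delta\le\prod_v\Bigl(1-\tfrac12\mathbb E[e^{-\kappa r_v}]\Bigr)\le\exp\Bigl(-\frac n2e^{-\kappa M/L}\Bigr).$$
Since $\ln\frac1{1-\delta}\le\frac32\delta$, part (b) follows. □

**Proposition 5.3.** *Let $p\le1/2$ and $0<\epsilon<1/3$. On any graph with probabilistic threshold functions, estimating all firing probabilities $p_v\ge p$ within a factor $1\pm\epsilon$ requires*
$$M\ge\frac{\ln(n/(6\delta))}{18\epsilon^2p}$$
*in either mode, even if all thresholds are known to be 0.*

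*Proof.* Choose each $p_v$ independently and uniformly from $\{p,(1+3\epsilon)p\}$. An accurate estimate determines this choice, because $1+\epsilon<(1-\epsilon)(1+3\epsilon)$.

Whatever the queries are, each node returns $M$ independent Bernoulli samples. The divergence of one sample with the larger mean from one with the smaller mean is at most $(3\epsilon p)^2/(p(1-p))\le18\epsilon^2p$. By Theorem A.3, the best guess for one node errs with probability at least $\frac14e^{-18\epsilon^2pM}$. Independence across nodes gives $\frac n4e^{-18\epsilon^2pM}\le\ln\frac1{1-\delta}\le\frac32\delta$. □

These results give the table in Section 1.2. The first row follows from parts (a) of Theorems 5.1 and 5.2, with $\eta=1/\ln n$. The third follows from parts (b), applied to disjoint cliques, where $\lambda=1$. For the second row, the lower bound also uses Proposition 5.3. Its upper bound adds the estimation phase of [2], which repeats the all-ones query $O(\ln(n/\delta)/(\epsilon^2p))$ times.

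Theorem 5.1 of [2] multiplies the noiseless query count by a factor of order $\ln(n/\delta)/p$. On disjoint cliques, $\Delta+2$ queries suffice without noise. Theorem 5.2(a) thus shows that, for $p\le1/2$, no algorithm can lower the order of this factor on all graphs.

## 6 Future Research Directions

We determined the worst-case order of $a(G)$, but not its leading constant. It would be interesting to know whether every graph satisfies $a(G)\le(1+o(1))\Delta\ln\Delta$, which would make cliques asymptotically extremal. A second question is whether adaptivity reduces the cost of deterministic adoption thresholds to $O(\Delta)$. Finally, our weighting argument cannot give a superlinear lower bound for symmetric functions, since the random query in Theorem 5.1(a) gives each node each of its scores with probability at least $1/(\Delta+2)$. Such a bound would need a different method.

## A Appendix: Probabilistic Tools

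**Theorem A.1** ([17] for (a) and (b), [11] for (c))**.** *Let $X$ be binomial with $s$ trials and mean $\mu$. Then:*

*(a) $\Pr(X\le\mu-\gamma s)\le e^{-2\gamma^2s}$ for every $\gamma>0$;*

*(b) $\Pr(X\le\mu/2)\le e^{-\mu/8}$;*

*(c) $\Pr(X\ge\lfloor\mu\rfloor)\ge1/2$.*

**Theorem A.2** (Constructive local lemma [18])**.** *Consider at most $n$ events determined by independent random variables. Suppose that each shares variables with at most $D\ge1$ others and has probability at most $1/(e(D+1))$. Then repeatedly resampling the variables of an event that occurs reaches an outcome avoiding all the events, after at most $n/D$ resamplings in expectation.*

**Theorem A.3** (Bretagnolle–Huber [5])**.** *Any test between two equally likely distributions $P$ and $P'$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|P')}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.*
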